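\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}

\def\up#1{^{(#1)}}
\def\upn{\up{n}}
\def\nul{{\mathcal N}}
\def\calP{{\mathcal P}}
\def\calV{{\mathcal V}}
\def\RR{{\mathbb R}}
\def\eps{\epsilon}
\def\f{{\mathrm f}}
\def\ba{{\boldsymbol\alpha}}
\DeclareMathOperator{\diag}{diag}

\title{An iterate-by-iterate comparison of conjugate gradients and relaxed alternating projections between affine subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate-gradient acceleration of alternating projections between two affine subspaces minimizes the distance to the second subspace, not the distance to the limit. We ask how much farther from the limit its $n$th iterate can be than the $n$th iterate of alternating projections with given relaxation coefficients $\alpha_0,\dots,\alpha_{n-1}\geq0$. We prove that the worst ratio $\Gamma$ over all pairs of subspaces of a Hilbert space satisfies $b^2\leq\Gamma^2\leq b^2+3$, where $b=\max_k\sqrt{\alpha_k}\big/\big(2+4\sum_k\sqrt{(1-\alpha_k)_+}\big)$, and that $\Gamma=1$ exactly when the mean coefficient is at most 1. No angle condition is needed. In particular, conjugate gradients are never behind classical alternating projections, and never behind by a factor of 2 when the coefficients are at most 2. Against the Douglas--Rachford shadows, the worst ratio is $n/\pi+O(1/n)$. Against steepest descent, it is 1 for two iterations and equals the Kantorovich constant from the third iteration on.
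\end{abstract}

\section{Introduction}

Consider closed affine subspaces $U$ and $W$ of a real Hilbert space $H$, with orthogonal projections $P_U$ and $P_W$. Let $M_{U,W}$ be the set of points of $U$ at minimal distance from $W$. We assume that it is nonempty, which does not require $U$ and $W$ to meet. For every $u\up0\in U$, the alternating projections $(P_UP_W)^nu\up0$ converge in norm \cite{BB94} to
$$u^*:=P_{M_{U,W}}u\up0.$$
Thao \cite{Thao} studies two ways of reaching $u^*$ faster. The first is the relaxed iteration
\begin{equation}\label{relaxed}
v\up{k+1}=v\up k+\alpha_k\big(P_UP_Wv\up k-v\up k\big),\qquad v\up0=u\up0,
\end{equation}
whose coefficients are either prescribed or found by exact line search (steepest descent). The second is the conjugate-gradient (CG) method. Its $n$th iterate $u\upn$ is the point nearest to $W$ in the affine hull of $(P_UP_W)^ku\up0$, $0\leq k\leq n$.

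These methods are ranked in \cite{Thao} by their worst-case linear rates. The rates depend on $\kappa=\sin\theta_p/\sin\theta_\f$, where $\theta_\f$ is the Friedrichs angle between the subspaces and $\theta_p$ is their largest principal angle. Such a ranking is unavailable when $\theta_\f=0$, and it does not tell which method is ahead on a given problem. By construction, CG is ahead in the distance to $W$. But passing from there to the distance to $u^*$ normally costs a factor of order $\kappa$. This leads to the following question.

\begin{question}\label{question}
Given $n\geq1$ and $\ba=(\alpha_0,\dots,\alpha_{n-1})\in[0,\infty)^n$, what is the least constant $\Gamma(\ba)$ such that
\begin{equation}\label{Gamma}
\|u\upn-u^*\|\leq\Gamma(\ba)\,\|v\upn-v^*\|,\qquad v^*:=u^*,
\end{equation}
for all $H$, $U$, $W$ and $u\up0$ as above?
\end{question}

Since $\kappa$ is unrestricted, it is not obvious that $\Gamma(\ba)$ is finite. We determine its square up to an additive constant. With $t_+:=\max(t,0)$, define
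\begin{equation}\label{b}
\alpha_*:=\max_{k<n}\alpha_k,\qquad Z:=1+2\sum_{k<n}\sqrt{(1-\alpha_k)_+},\qquad b:=\frac{\sqrt{\alpha_*}}{2Z}.
\end{equation}
Our answer is that
$$b^2\leq\Gamma(\ba)^2\leq b^2+3,\qquad\text{and}\qquad\Gamma(\ba)=1\iff\sum_{k<n}\alpha_k\leq n.$$
Of all the over-relaxed steps, only the longest enters $b$. Their advantage over CG therefore does not accumulate, however many of them there are. The reason is that the coefficients $\alpha_k$ are eigenvalues of a rank-one perturbation of a symmetric matrix attached to the problem. This lets $\alpha_*$ play the part usually played by $1/\sin^2\theta_\f$.

Section \ref{sec:diag} reduces Question \ref{question} to diagonal problems of dimension $n+1$. Section \ref{sec:one} characterizes the case $\Gamma(\ba)=1$, and Section \ref{sec:main} proves the two-sided estimate. Section \ref{sec:appl} draws the consequences for relaxed projections and for the Douglas--Rachford method. Section \ref{sec:SD} treats steepest descent, which turns out to be able to beat CG by an arbitrarily large factor in three iterations. Earlier work is discussed after each result. Exact arithmetic is assumed throughout.

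\section{From alternating projections to diagonal problems}\label{sec:diag}

\subsection{Polynomial representation of the errors}

We use the least-squares formulation of \cite[\S2]{Thao}. After a translation, $U$ is a linear subspace. Write $W=V+w$, where $V$ is a linear subspace and $w\in V^\perp$, and let $Q:U\to V^\perp$ be the restriction of $P_{V^\perp}$. For $u\in U$,
$$u-P_Wu=Qu-w\qquad\text{and}\qquad u-P_UP_Wu=Q^*(Qu-w).$$
Moreover $\|Q\|=\sin\theta_p$ and $\gamma(Q)=\sin\theta_\f$, where $\gamma(Q)$ is the infimum of $\|Qu\|$ over the unit vectors orthogonal to the null space $\nul(Q)$.

More generally, we call a \emph{problem} any triple $(Q,w,u\up0)$ in which $Q$ is a linear operator between real Hilbert spaces, $\|Q\|\leq1$, and $\|Qu-w\|$ has a minimizer. Then $u^*$ is the minimizer nearest to $u\up0$, and \eqref{relaxed} is read as $v\up{k+1}=v\up k-\alpha_kQ^*(Qv\up k-w)$. Put
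$$A:=Q^*Q,\qquad e:=u\up0-u^*\in\nul(Q)^\perp,$$
and let $\calP_n$ be the space of real polynomials of degree at most $n$. The normal equation gives $Q^*(Qu-w)=A(u-u^*)$. Hence
\begin{equation}\label{y}
y:=v\upn-u^*=q(A)e,\qquad\text{where}\quad q(\lambda):=\prod_{k<n}(1-\alpha_k\lambda).
\end{equation}
The quantities $\|Qu-w\|^2$ and $\|Q(u-u^*)\|^2$ differ by a constant. The optimality property of CG \cite[Theorem 7.3]{EHN} therefore reads
\begin{equation}\label{x}
x:=u\upn-u^*=p(A)e,\qquad p\text{ minimizes }\|Qp(A)e\|\text{ over }p\in\calP_n,\ p(0)=1.
\end{equation}
An iteration that reaches $u^*$ is understood to stay there. We write $E:=\|Qx\|^2$.

\subsection{Reduction to dimension $n+1$}

A \emph{diagonal problem} is given by distinct nodes $\lambda_0,\dots,\lambda_n\in(0,1]$ and positive weights $\mu_0,\dots,\mu_n$. It has
$$Q=\diag\big(\sqrt{\lambda_j}\big),\qquad w=0,\qquad u\up0=e=\big(\sqrt{\mu_j}\big)_{0\leq j\leq n}.$$
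Every diagonal problem comes from two subspaces of $\RR^{2n+2}$. It suffices to take the orthogonal sum of $n+1$ planes, the $j$th of which contains two lines at angle $\arcsin\sqrt{\lambda_j}$. The next lemma is the usual Gauss quadrature reduction.

\begin{lemma}\label{lem:reduce}
For any problem with $x\neq0$, there is a diagonal problem with $n+1$ nodes in $[\gamma(Q)^2,\|Q\|^2]$ such that
$$\|f(A)e\|^2=\sum_j\mu_jf(\lambda_j)^2\quad\text{and}\quad\|Qf(A)e\|^2=\sum_j\lambda_j\mu_jf(\lambda_j)^2,\qquad f\in\calP_n.$$
\end{lemma}

\begin{proof}
Suppose that $f(A)e=0$ for some nonzero $f\in\calP_n$. As $A$ is injective on $\nul(Q)^\perp$, we may divide $f$ by a power of $\lambda$ and normalize it so that $f(0)=1$. Then \eqref{x} gives $Qx=0$, and so $x=0$, a contradiction. Hence $\calV:=\{f(A)e:f\in\calP_n\}$ has dimension $n+1$.

The compression $T:=P_\calV A|_\calV$ is positive definite, with spectrum in $[\gamma(Q)^2,\|Q\|^2]$. It satisfies $f(T)e=f(A)e$ for $f\in\calP_n$, and $\langle Tz,z\rangle=\|Qz\|^2$ for $z\in\calV$. Since $e$ is cyclic for $T$, the eigenvalues $\lambda_j$ of $T$ are simple, and the squared components $\mu_j$ of $e$ in an orthonormal eigenbasis are positive.
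\end{proof}

The reduction preserves $p$, $E$, $\|x\|$, $\|y\|$ and $\|y-x\|$. Thus $\Gamma(\ba)$ has the same value whether \eqref{Gamma} is required for all pairs of subspaces, for all problems, or for all diagonal problems with $n+1$ nodes.

\subsection{Closed form of the CG error}

For a diagonal problem, Lagrange interpolation gives
\begin{equation}\label{ell}
f(0)=\sum_j\ell_jf(\lambda_j),\quad f\in\calP_n,\qquad\text{where}\quad\ell_j:=\prod_{i\neq j}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)^{-1}.
\end{equation}
When the nodes are listed in increasing order, $\ell_j$ has the sign of $(-1)^j$. We set
$$\omega_j:=\frac{\ell_j^2}{\lambda_j\mu_j}.$$
For fixed nodes, the numbers $\omega_j>0$ can be prescribed freely in place of the weights. Formulas of the following kind are classical in the worst-case analysis of CG \cite{Greenbaum}.

\begin{lemma}\label{lem:closed}
For a diagonal problem with $n+1$ nodes,
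\begin{gather}
E=\Big(\sum_j\omega_j\Big)^{-1},\qquad p(\lambda_j)=\frac{E\,\ell_j}{\lambda_j\mu_j},\label{p}\\
\langle Ax,f(A)e\rangle=E\,f(0),\qquad f\in\calP_n,\label{orth}\\
\|x\|^2=\frac{\sum_j\omega_j/\lambda_j}{\big(\sum_j\omega_j\big)^2},\qquad
\|y\|^2=\sum_j\frac{\big(\ell_jq(\lambda_j)\big)^2}{\lambda_j\omega_j}.\label{norms}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{x} and \eqref{ell}, the values $p(\lambda_j)$ minimize $\sum_j\lambda_j\mu_jp(\lambda_j)^2$ under the single constraint $\sum_j\ell_jp(\lambda_j)=1$. The equality case of the Cauchy--Schwarz inequality gives \eqref{p}. The other formulas follow by substitution.
\end{proof}

\section{Relaxations that never overtake conjugate gradients}\label{sec:one}

\subsection{Exact criterion}

\begin{theorem}\label{theo:one}
We always have $\Gamma(\ba)\geq1$, with equality if and only if $\sum_{k<n}\alpha_k\leq n$. In that case, every problem satisfies
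\begin{equation}\label{pyth}
\|u\upn-u^*\|^2+\|u\upn-v\upn\|^2\leq\|v\upn-u^*\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{pyth} is trivial when $x=0$, so we may consider a diagonal problem. Write $S(f):=-f'(0)$, so that $S(q)=\sum_k\alpha_k$. Taking $f=(q-p)/\lambda$ in \eqref{orth} gives $\langle x,y-x\rangle=(S(p)-S(q))E$. Hence
\begin{equation}\label{identity}
\|y\|^2=\|x\|^2+\|y-x\|^2+2\big(S(p)-S(q)\big)E.
\end{equation}
By \eqref{p}, $p$ alternates in sign at the nodes, so it has $n$ zeros in $(0,1)$. The sum $S(p)$ of their reciprocals exceeds $n$. This proves \eqref{pyth} when $S(q)\leq n$.

Now let $\ba$ be arbitrary. Fix distinct nodes $\lambda_1,\dots,\lambda_n\in(0,1]$ with unit weights, and add the node $\lambda_0=\eps^2$ with weight $\mu_0=\eps^{-3}$. As $\eps\to0$, we have $\ell_0\to1$ and $\ell_j=O(\eps^2)$ for $j\geq1$. By \eqref{p}, $E\sim1/\eps$ and $p(\lambda_j)=O(\eps)$ for $j\geq1$. Since $p(0)=1$, it follows that $p\to\prod_{j\geq1}(1-\lambda/\lambda_j)$ in $\calP_n$. In particular $(q-p)(\lambda_0)=O(\eps^2)$, so $\|y-x\|$ stays bounded. Meanwhile $\|x\|^2\geq E\to\infty$. Thus $\|x\|/\|y\|\to1$, and $\Gamma(\ba)\geq1$.

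If $S(q)>n$, choose the fixed nodes so that $\sum_{j\geq1}1/\lambda_j<S(q)$. The last term of \eqref{identity} then tends to $-\infty$. Hence $\|x\|>\|y\|$ for small $\eps$, and $\Gamma(\ba)>1$.
\end{proof}

\subsection{Prior work}

Hestenes and Stiefel \cite{HS} proved that the norm of the CG error decreases from one iteration to the next. The use of $S(p)$ as a measure of the progress of CG comes from regularization theory; see \cite{Nemirovskii} and \cite[Ch.~7]{EHN}. The closest comparison with alternating projections that we know is in \cite{BDHP}. It shows, for two subspaces, that the Gearhart--Koshy acceleration is never behind the unaccelerated method. Unlike CG, that acceleration minimizes the distance to $u^*$ itself along each search line, and it requires the subspaces to meet.

\section{Worst-case ratio for arbitrary relaxation}\label{sec:main}

When the mean coefficient exceeds 1, the factor $S(q)-S(p)$ in \eqref{identity} can grow in proportion to $n$, even for a constant relaxation. A different argument is needed to obtain our main result.

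\begin{theorem}\label{theo:main}
For every $n\geq1$ and $\ba\in[0,\infty)^n$, the number $b$ of \eqref{b} satisfies
$$b^2\leq\Gamma(\ba)^2\leq b^2+3.$$
\end{theorem}

The next two subsections account for the quantities $\alpha_*$ and $Z$, respectively. The two inequalities are then proved in turn.

\subsection{A spectral bound from the longest step}

We use a perturbation argument due to Kahan \cite{Kahan}. Here $\|\cdot\|_F$ is the Frobenius norm.

\begin{lemma}\label{lem:Kahan}
Let $D$ be a Hermitian matrix, and let $B$ be a matrix such that all eigenvalues of $D-B$ are real and at most $\alpha$. Then all eigenvalues of $D$ are at most $\alpha+\sqrt2\,\|B\|_F$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $D-B$ is upper triangular, with diagonal part $\Lambda$. The Hermitian matrix $D-\Lambda$ agrees with $B$ on and below the diagonal. Hence $\|D-\Lambda\|_F^2\leq2\|B\|_F^2$, while $\Lambda\leq\alpha I$.
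\end{proof}

The following estimate is our substitute for a positive Friedrichs angle. We write $x_j=p(\lambda_j)\sqrt{\mu_j}$ and $y_j=q(\lambda_j)\sqrt{\mu_j}$ for the coordinates of $x$ and $y$.

\begin{proposition}\label{prop:floor}
Every diagonal problem with $n+1$ nodes satisfies
\begin{equation}\label{beta}
\max_j\frac1{\lambda_j}\leq\beta:=\alpha_*+\frac{\sqrt2}{E}\sum_j|x_jy_j|.
\end{equation}
\end{proposition}

\begin{proof}
Let $D:=\diag(1/\lambda_j)$. Choose real vectors $\tilde x,\tilde y$ with $\tilde x_j\tilde y_j=x_jy_j$ and $|\tilde x_j|=|\tilde y_j|$, and let $B:=E^{-1}\tilde y\tilde x^{\mathsf T}$. Then $\|B\|_F=E^{-1}\sum_j|x_jy_j|$. By \eqref{p}, $x_jy_j/E=\ell_jq(\lambda_j)/\lambda_j$. The determinant formula for a rank-one update gives, for $\lambda$ different from the nodes,
\begin{align*}
\det\big(I-\lambda(D-B)\big)
&=\prod_i\Big(1-\frac\lambda{\lambda_i}\Big)\cdot\Big(1+\sum_j\ell_jq(\lambda_j)\frac{\lambda/\lambda_j}{1-\lambda/\lambda_j}\Big)\\
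&=\sum_jq(\lambda_j)\,\ell_j\prod_{i\neq j}\Big(1-\frac\lambda{\lambda_i}\Big)=q(\lambda).
\end{align*}
The second equality uses $\sum_j\ell_jq(\lambda_j)=q(0)=1$, and the third is Lagrange interpolation. By \eqref{y}, the eigenvalues of $D-B$ are therefore $\alpha_0,\dots,\alpha_{n-1}$ and $0$. Lemma \ref{lem:Kahan} yields \eqref{beta}.
\end{proof}

\subsection{An extremal multiplier for the short steps}

Let $m$ be the number of indices $k$ with $\alpha_k<1$. We factor $q=q_-q_+$, where
$$q_-(\lambda):=\prod_{\alpha_k<1}(1-\alpha_k\lambda)\qquad\text{and}\qquad q_+(\lambda):=\prod_{\alpha_k\geq1}(1-\alpha_k\lambda).$$
The polynomial $q_-$ is positive on $[0,1]$, while $q_+$ has $n-m$ zeros in $(0,1]$, counted with multiplicity. The next lemma provides the best replacement for the factor $q_-$.

\begin{lemma}\label{lem:R}
There is $h\in\calP_m$ with $h(0)=1$ such that $R:=h/q_-$ has the following properties.
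\begin{enumerate}[label=(\roman*)]
\item $\sqrt\lambda\,|R(\lambda)|\leq1/Z$ and $|R(\lambda)|\leq1$ for all $\lambda\in[0,1]$.
\item There are points $0<\xi_0<\dots<\xi_m=1$ at which $\sqrt{\xi_j}\,R(\xi_j)=(-1)^j/Z$.
\end{enumerate}
\end{lemma}

This is a Chebyshev--Markov rational function, of a kind that is classical in approximation theory \cite{Achieser}. Appendix \ref{app:R} gives the construction and the proof.

\subsection{Upper bound}

Consider a diagonal problem with $n+1$ nodes, and put $R_j:=R(\lambda_j)$. The polynomial $Rq=hq_+$ belongs to $\calP_n$ and equals 1 at the origin. By \eqref{x} and \eqref{orth},
$$E':=\sum_j\lambda_jR_j^2y_j^2\geq E\qquad\text{and}\qquad\sum_j\lambda_jx_jR_jy_j=E.$$
With $s:=E/E'\in(0,1]$, this gives $\sum_j\lambda_j(x_j-sR_jy_j)^2=(1-s)E$. Multiplying by the number $\beta$ of \eqref{beta}, we obtain
\begin{equation}\label{balance}
\sum_j\tau_j(x_j-sR_jy_j)^2=s(1-s)\sum_ja_jy_j^2+\sqrt2\,(1-s)\sum_j|x_jy_j|,
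\end{equation}
where $\tau_j:=\beta\lambda_j$ and $a_j:=\alpha_*\lambda_jR_j^2$. Proposition \ref{prop:floor} and Lemma \ref{lem:R}(i) show that
\begin{equation}\label{ranges}
\tau_j\geq1,\qquad a_j\leq\tau_j,\qquad a_j\leq4b^2.
\end{equation}

The rest is an estimate in each coordinate. Set
$$\rho:=1+\frac1{1+b^2}\in(1,2]\qquad\text{and}\qquad g:=\frac{\rho(1-s)}{\sqrt2}.$$
By \eqref{balance},
\begin{equation}\label{expand}
\|x\|^2=\sum_j\Big[x_j^2-\rho\tau_j(x_j-sR_jy_j)^2+2g|x_jy_j|\Big]+\rho s(1-s)\sum_ja_jy_j^2.
\end{equation}
With $s_j:=s|R_j|\leq s$, the $j$th bracket is at most
$$-(\rho\tau_j-1)x_j^2+2(\rho\tau_js_j+g)|x_jy_j|-\rho\tau_js_j^2y_j^2.$$
Since $\rho\tau_j>1$, the maximum of this expression over $x_j$ is
$$\Big(\frac{(\rho\tau_js_j+g)^2}{\rho\tau_j-1}-\rho\tau_js_j^2\Big)y_j^2
=\Big(s_j^2+2s_jg+\frac{(s_j+g)^2}{\rho\tau_j-1}\Big)y_j^2.$$
The right-hand side increases with $s_j$. Hence \eqref{expand} gives $\|x\|^2\leq\sum_jC_jy_j^2$, where
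$$C_j:=s^2+2sg+\frac{(s+g)^2}{\rho\tau_j-1}+\rho s(1-s)a_j.$$

We bound the last two terms of $C_j$. By convexity, $(s+g)^2\leq s+(1-s)\rho^2/2$. Also $\rho\tau_j-1\geq(\rho-1)\tau_j=\tau_j/(1+b^2)$, and $\rho^2(1+b^2)/2=\rho(2+b^2)/2\leq2+b^2$. Therefore
\begin{equation}\label{third}
\frac{(s+g)^2}{\rho\tau_j-1}\leq\frac{s(1+b^2)+(1-s)(2+b^2)}{\tau_j}=\frac{b^2+2-s}{\tau_j}.
\end{equation}
Next, \eqref{ranges} gives $a_j=a_j/\tau_j+(1-1/\tau_j)a_j\leq1+4b^2(1-1/\tau_j)$. As $4s(1-s)\leq1$ and $\rho b^2\leq b^2+1\leq b^2+2-s$, it follows that
\begin{equation}\label{fourth}
\rho s(1-s)a_j\leq\rho s(1-s)+(b^2+2-s)\Big(1-\frac1{\tau_j}\Big).
\end{equation}
Adding \eqref{third} and \eqref{fourth} to $s^2+2sg=s^2+\sqrt2\,\rho s(1-s)$, we find
$$C_j\leq b^2+2+\big((1+\sqrt2)\rho-1\big)s(1-s)\leq b^2+2+\frac{1+2\sqrt2}4<b^2+3.$$
This proves that $\Gamma(\ba)^2\leq b^2+3$.

\subsection{Lower bound}

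If $\alpha_*<1$, then $b<1\leq\Gamma(\ba)$ by Theorem \ref{theo:one}. Assume that $\alpha_*\geq1$. Let $t_1\leq\dots\leq t_{n-m}$ be the zeros of $q_+$, so that $t_1=1/\alpha_*$. We place one node near each of these zeros and one near each point $\xi_j$ of Lemma \ref{lem:R}.

Choose $\xi'_0<\dots<\xi'_m$ in $(0,1]$, different from all the $t_i$, and define
$$L_j:=\prod_{i\neq j}\Big(1-\frac{\xi'_j}{\xi'_i}\Big)^{-1},\qquad Y_j:=\frac{|L_j|\,q_-(\xi'_j)}{\sqrt{\xi'_j}},\qquad Y:=\sum_{j=0}^mY_j.$$
For small $\eps>0$, the $n+1$ numbers $\xi'_j$ and $t_i(1-i\eps)$ are distinct and lie in $(0,1]$. Take them as nodes. Given $\eta>0$, prescribe $\omega=Y_j/Y$ at the node $\xi'_j$, $\omega=1$ at the node $t_1(1-\eps)$, and $\omega=\eta$ at the other nodes.

Let $\eps\to0$. At a node that tends to a zero of $q$ of multiplicity $r$, we have $\ell=O(\eps^{1-r})$ and $q=O(\eps^r)$, so the product $\ell q$ tends to 0. At the node $\xi'_j$, the coefficient $\ell$ tends to $L_j/q_+(\xi'_j)$, so $\ell q$ tends to $L_jq_-(\xi'_j)$. By \eqref{norms},
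$$\lim_{\eps\to0}\|y\|^2=\sum_j\frac{Y_j^2}{Y_j/Y}=Y^2\qquad\text{and}\qquad\lim_{\eps\to0}\|x\|^2\geq\frac{\alpha_*}{(2+n\eta)^2}.$$
Letting $\eta\to0$, we get $\Gamma(\ba)\geq\sqrt{\alpha_*}/(2Y)$.

Finally, let each $\xi'_j$ tend to $\xi_j$. The number $Y$ depends continuously on these points. At the limit, Lagrange interpolation and Lemma \ref{lem:R}(ii) give
$$1=h(0)=\sum_jL_jh(\xi_j)=\sum_j\frac{(-1)^jL_j\,q_-(\xi_j)}{Z\sqrt{\xi_j}}=\frac YZ.$$
Thus $\Gamma(\ba)\geq\sqrt{\alpha_*}/(2Z)=b$, which completes the proof of Theorem \ref{theo:main}.

\subsection{Connection to prior knowledge}\label{subsec:prior}

The classical comparison of CG with another polynomial method on the same problem is
\begin{equation}\label{Kant}
\|x\|\leq\tfrac12\big(\kappa+\kappa^{-1}\big)\|y\|,\qquad\kappa=\|Q\|/\gamma(Q).
\end{equation}
It follows by applying the Kantorovich inequality $\|x\|\|Ax\|\leq\frac12(\kappa+\kappa^{-1})\langle Ax,x\rangle$ to the problem of Lemma \ref{lem:reduce}, since $\langle Ax,x\rangle=\langle Ax,y\rangle\leq\|Ax\|\|y\|$ by \eqref{orth}. Near-optimality bounds of this type were extended to the Lanczos approximation of Stieltjes matrix functions by Schweitzer \cite{Schweitzer} and sharpened by Chen and Persson \cite{ChenPersson}. They compare with the best point of the Krylov space, and so they have to depend on the condition number. Theorem \ref{theo:main} replaces $\kappa$ in the leading term of \eqref{Kant} by $\sqrt{\alpha_*}/Z$, which depends only on the competing method. It also shows that this is the correct quantity for each sequence of coefficients separately.

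For noisy data, Hucker, Rei{\ss} and Stark \cite{HRS}, building on \cite{HR}, bound the prediction risk of CG by that of gradient flow. Their comparison uses the norm that CG minimizes, and a data-dependent change of time. For projection methods, recent analyses of circumcentered reflections \cite{BelloCruz} and of Chebyshev acceleration \cite{ZhengChen} give rates in terms of principal angles, as \cite{Thao} does. We know of no earlier determination of the ratio in \eqref{Gamma}.

\section{Application to projection methods}\label{sec:appl}

\subsection{Alternating projections with varying relaxation}

Dividing $Q$ and $w$ by $\|Q\|=\sin\theta_p$ leaves the CG iterates unchanged, and turns $\alpha_k$ into $\alpha_k\sin^2\theta_p$. The case $\theta_p=0$ is trivial, since then $u\up0=u^*$. As $Z\geq1$, Theorems \ref{theo:one} and \ref{theo:main} give the following statement.

\begin{corollary}\label{cor:AP}
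Let $M_{U,W}\neq\emptyset$, and let $(v\up k)$ satisfy \eqref{relaxed} with nonnegative coefficients. For every $n\geq1$,
$$\|u\upn-u^*\|^2\leq\Big(3+\tfrac14\sin^2\theta_p\,\max_{k<n}\alpha_k\Big)\|v\upn-u^*\|^2.$$
If $\frac1n\sum_{k<n}\alpha_k\sin^2\theta_p\leq1$, then $\|u\upn-u^*\|\leq\|v\upn-u^*\|$.
\end{corollary}

The second statement applies to classical alternating projections. The convergence theorem of \cite[\S5.1]{Thao} allows coefficients up to $2/\sin^2\theta_p$. Such relaxations can overtake CG, by Theorem \ref{theo:one}, but never by a factor larger than $\sqrt{7/2}<1.88$. More generally, for an infinite sequence of coefficients $\alpha_k\geq1$, we have $Z=1$. So CG stays within a fixed factor of \eqref{relaxed}, on all problems and at all iterations, if and only if the sequence is bounded.

\subsection{Comparison with the Douglas--Rachford method}

Theorem \ref{theo:main} applies to any method whose error polynomial factors as in \eqref{y}. An example is the Douglas--Rachford iteration
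$$z\up{k+1}=z\up k-P_Uz\up k+P_W\big(2P_Uz\up k-z\up k\big),\qquad z\up0=u\up0.$$
Its shadows $P_Uz\up k$ converge to $u^*$ even when $U\cap W=\emptyset$ \cite{BM16}.

\begin{corollary}\label{cor:DR}
Let $\Gamma_n$ be the least constant such that $\|u\upn-u^*\|\leq\Gamma_n\|P_Uz\upn-u^*\|$ for all $H$, $U$, $W$ and $u\up0\in U$ with $M_{U,W}\neq\emptyset$. Then
$$0\leq\Gamma_n^2-\frac1{4\sin^2(\pi/2n)}\leq3,\qquad\text{and hence}\qquad\Gamma_n=\frac n\pi+O\Big(\frac1n\Big).$$
\end{corollary}

\begin{proof}
Write $s\up k:=P_Uz\up k$ and $s\up{-1}:=u\up0$. The vector
$$z\up{k+1}-s\up k=P_W\big(2s\up k-z\up k\big)-\big(2s\up k-z\up k\big)$$
belongs to $V^\perp$, and so does $z\up0-s\up{-1}=0$. Adding an element of $V^\perp$ to the argument of $P_W$ does not change its value. Hence
$$s\up{k+1}=P_UP_W\big(2s\up k-z\up k\big)=P_UP_W\big(2s\up k-s\up{k-1}\big),\qquad k\geq0.$$
Thus $s\up k-u^*=q_k(A)e$, where $q_{-1}=q_0=1$ and $q_{k+1}=(1-\lambda)(2q_k-q_{k-1})$. The solution of this recurrence is $q_n(\sin^2\phi)=\cos^n\!\phi\,\cos n\phi$, in agreement with the known formula for two lines \cite{BBNPW}. Equivalently, $q_n(1-c^2)=c^nT_n(c)$, where $T_n$ is the Chebyshev polynomial. So $q_n$ has degree $n$, all its zeros lie in $(0,1]$, and the smallest is $\sin^2(\pi/2n)$. Theorem \ref{theo:main} applies with $Z=1$ and $\alpha_*=1/\sin^2(\pi/2n)$.
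\end{proof}

\section{Steepest-descent variant of alternating projections}\label{sec:SD}

We now let the coefficients of \eqref{relaxed} depend on the problem, through
\begin{equation}\label{SD}
r\up k:=Q^*(Qv\up k-w),\qquad\alpha_k:=\|r\up k\|^2\big/\|Qr\up k\|^2.
\end{equation}
Then $r\up{k+1}=r\up k-\alpha_kAr\up k$ is orthogonal to $r\up k$, and $\alpha_k\geq1$.

\subsection{Comparison with conjugate gradients}

\begin{theorem}\label{theo:SD}
Let $(v\up k)$ be generated by \eqref{relaxed} and \eqref{SD}.
\begin{enumerate}[label=(\roman*)]
\item If $n\leq2$, then $\|u\upn-u^*\|\leq\|v\upn-u^*\|$ on every problem.
\item If $n\geq3$ and $1<\kappa<\infty$, the least $C$ such that $\|u\upn-u^*\|\leq C\|v\upn-u^*\|$ on every problem with $\|Q\|/\gamma(Q)=\kappa$ is $\frac12(\kappa+\kappa^{-1})$. This value is approached by pairs of subspaces of $\RR^{2n+2}$.
\item On every problem with $r\up1\neq0$, even if $\gamma(Q)=0$,
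$$\|u\upn-u^*\|^2\leq\Big(3+\frac{\|v\up1-v\up0\|^2}{4\|r\up1\|^2}\Big)\|v\upn-u^*\|^2,\qquad n\geq1.$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The two methods agree for $n=1$. Let $n=2$ and $x\neq0$. Then $r\up0$ and $r\up1$ are nonzero and orthogonal. Let $T$ be the compression of $A$ to their span. The optimality condition for \eqref{x} says that $Ax=p(A)r\up0$ is orthogonal to this span, so $p(T)r\up0=0$. As $r\up0$ is cyclic for $T$, we get $p(\lambda)=\det(I-\lambda T^{-1})$. In the basis of normalized residuals, the diagonal entries of $T$ are $1/\alpha_0$ and $1/\alpha_1$, so $0<\det T\leq1/(\alpha_0\alpha_1)$. Therefore
$$S(p)=\operatorname{tr}T/\det T\geq\alpha_0+\alpha_1=S(q),$$
and \eqref{identity} gives the claim.

(ii) The constant is valid by \eqref{Kant}. Appendix \ref{app:SD} constructs problems that approach it.

(iii) Let $\hat r_k:=r\up k/\|r\up k\|$ and $d_k:=\|r\up{k+1}\|/(\alpha_k\|r\up k\|)$. As long as $r\up{k+1}\neq0$, we have the orthogonal decomposition $A\hat r_k=\alpha_k^{-1}\hat r_k-d_k\hat r_{k+1}$. The symmetry of $A$ then gives Akaike's monotonicity property \cite{Akaike},
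$$d_k=-\langle\hat r_k,A\hat r_{k+1}\rangle=\frac{\langle\hat r_k,r\up{k+2}\rangle}{\alpha_{k+1}\|r\up{k+1}\|}\leq d_{k+1}.$$
So no residual vanishes, and $d_0^2\leq d_k^2\leq\|A\hat r_k\|^2\leq\langle A\hat r_k,\hat r_k\rangle=1/\alpha_k$ for all $k$. Theorem \ref{theo:main} applies with $b^2\leq1/(4d_0^2)$, and $1/d_0=\|v\up1-v\up0\|/\|r\up1\|$.
\end{proof}

By \eqref{Kant}, no polynomial method can gain more than $\frac12(\kappa+\kappa^{-1})$ over CG, even with knowledge of $u^*$. Part (ii) says that steepest descent, which sees only residuals, can come arbitrarily close to this gain. Part (iii) says that on any one problem its gain remains bounded.

\subsection{Comparison with unrelaxed alternating projections}

The remaining pair of methods is compared by adapting the argument given in \cite{BDHP} for the Gearhart--Koshy line search.

\begin{proposition}\label{prop:SDAP}
The steepest-descent iterates satisfy $\|v\upn-u^*\|\leq\|(I-A)^ne\|$ for all $n\geq0$.
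\end{proposition}

\begin{proof}
Let $e_k:=v\up k-u^*$. It suffices to show that $\|(I-A)^ie_{k+1}\|\leq\|(I-A)^{i+1}e_k\|$ for all $i,k\geq0$. Assume that $e_k\neq0$, and let $\mu$ be its spectral measure with respect to $A$, which is carried by $(0,1]$. By \eqref{SD}, $\int\lambda^2(1-\alpha_k\lambda)\,d\mu=0$. The function $G(\lambda):=(1-\lambda)^{2i}/\lambda$ decreases on $(0,1]$, so
$$\int(1-\lambda)^{2i}\lambda(1-\alpha_k\lambda)\,d\mu=\int\big(G(\lambda)-G(1/\alpha_k)\big)\lambda^2(1-\alpha_k\lambda)\,d\mu\geq0.$$
Thus the convex function $F(\alpha):=\|(I-A)^i(I-\alpha A)e_k\|^2$ has $F'(\alpha_k)\leq0$. Since $\alpha_k\geq1$, we conclude that $F(\alpha_k)\leq F(1)$.
\end{proof}

In particular, steepest descent converges in norm whenever a minimizer exists. This is left as a conjecture in \cite[\S6.2]{Thao}. We do not claim the convergence as new; see McCormick and Rodrigue \cite{MR}.

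\section{Conclusion}

Measured by the distance to the limit, CG and steepest descent are at least as good as classical alternating projections on every problem and at every iteration. Between themselves, they have no such ordering beyond the second iteration. For prescribed relaxations, the mean coefficient decides whether CG can be overtaken. The longest step and the under-relaxed steps decide by how much, through the number $b$ of \eqref{b}, and $\Gamma(\ba)-b$ tends to zero as $b$ grows.

We do not claim that the additive constant 3 is the smallest possible. Its best value is left open, as is the analogue of $b$ for methods whose error polynomials have nonreal zeros.

\begin{thebibliography}{99}
\small
\bibitem{Achieser} N.~I. Achieser, \emph{Theory of Approximation}, Ungar, New York, 1956.
\bibitem{Akaike} H.~Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, \emph{Ann. Inst. Statist. Math.} 11 (1959), 1--16.
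\bibitem{BBNPW} H.~H. Bauschke, J.~Y. Bello Cruz, T.~T.~A. Nghia, H.~M. Phan and X.~Wang, The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle, \emph{J. Approx. Theory} 185 (2014), 63--79.
\bibitem{BB94} H.~H. Bauschke and J.~M. Borwein, Dykstra's alternating projection algorithm for two sets, \emph{J. Approx. Theory} 79 (1994), 418--443.
\bibitem{BDHP} H.~H. Bauschke, F.~Deutsch, H.~Hundal and S.-H. Park, Accelerating the convergence of the method of alternating projections, \emph{Trans. Amer. Math. Soc.} 355 (2003), 3433--3461.
\bibitem{BM16} H.~H. Bauschke and W.~M. Moursi, The Douglas--Rachford algorithm for two (not necessarily intersecting) affine subspaces, \emph{SIAM J. Optim.} 26 (2016), 968--985.
\bibitem{BelloCruz} Y.~Bello-Cruz, On the sharp linear convergence rate of the circumcentered--reflection method on subspaces, arXiv:2606.07888, 2026.
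\bibitem{ChenPersson} T.~Chen and D.~Persson, Optimal near-optimality bounds for the Lanczos method for matrix functions, arXiv:2608.07160, 2026.
\bibitem{EHN} H.~W. Engl, M.~Hanke and A.~Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.
\bibitem{Greenbaum} A.~Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.} 33 (1979), 181--193.
\bibitem{HS} M.~R. Hestenes and E.~Stiefel, Methods of conjugate gradients for solving linear systems, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 409--436.
\bibitem{HR} L.~Hucker and M.~Rei{\ss}, Early stopping for conjugate gradients in statistical inverse problems, arXiv:2406.15001, 2024.
\bibitem{HRS} L.~Hucker, M.~Rei{\ss} and T.~Stark, Comparing regularisation paths of (conjugate) gradient estimators in ridge regression, arXiv:2503.05542, 2025.
\bibitem{Kahan} W.~Kahan, Spectra of nearly Hermitian matrices, \emph{Proc. Amer. Math. Soc.} 48 (1975), 11--17.
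\bibitem{MR} S.~F. McCormick and G.~H. Rodrigue, A uniform approach to gradient methods for linear operator equations, \emph{J. Math. Anal. Appl.} 49 (1975), 275--285.
\bibitem{Nemirovskii} A.~S. Nemirovskii, The regularizing properties of the adjoint gradient method in ill-posed problems, \emph{USSR Comput. Math. Math. Phys.} 26(2) (1986), 7--16.
\bibitem{Schweitzer} M.~Schweitzer, Near instance optimality of the Lanczos method for Stieltjes and related matrix functions, arXiv:2503.04427, 2025.
\bibitem{Thao} N.~T. Thao, A residual-iteration framework for alternating projections between affine subspaces, arXiv:2505.03982.
\bibitem{ZhengChen} D.~Zheng and S.~Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:R}}\label{app:R}

Sums and products below run over the $m$ indices with $\alpha_k<1$. Let $c_k:=\sqrt{1-\alpha_k}$, so that $Z=1+2\sum c_k$. For $\phi\in[0,\pi/2]$, define
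$$\Psi(\phi):=\phi+2\sum\arg(\cos\phi+ic_k\sin\phi).$$
This function increases continuously from 0 to $(2m+1)\pi/2$, and $\Psi'(0)=Z$. Since $|\cos\phi+ic_k\sin\phi|^2=1-\alpha_k\sin^2\phi$,
$$q_-(\sin^2\phi)\sin\Psi(\phi)=\operatorname{Im}\Big[(\cos\phi+i\sin\phi)\prod(\cos\phi+ic_k\sin\phi)^2\Big].$$
The right-hand side is a homogeneous polynomial of degree $2m+1$ in $\cos\phi$ and $\sin\phi$. It is odd in $\sin\phi$, and hence even in $\cos\phi$. It can therefore be written as $Z\sin\phi\;h(\sin^2\phi)$ with $h\in\calP_m$. Thus
$$R(\sin^2\phi)=\frac{\sin\Psi(\phi)}{Z\sin\phi}.$$
Letting $\phi\to0$ gives $h(0)=1$. The first bound of (i) is immediate. Statement (ii) holds with $\xi_j=\sin^2\phi_j$, where $\Psi(\phi_j)=(2j+1)\pi/2$.

It remains to show that $|\sin\Psi(\phi)|\leq Z\sin\phi$, which is only an issue on the interval where $Z\sin\phi<1$. There,
$$\frac d{d\phi}\arcsin(Z\sin\phi)=\frac Z{\sqrt{1-(Z^2-1)\tan^2\phi}}\geq Z+\frac{Z(Z^2-1)}2\tan^2\phi\geq Z+(Z-1)\tan^2\phi.$$
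The last expression is the derivative of $\phi+(Z-1)\tan\phi$. As $\arctan(c_k\tan\phi)\leq c_k\tan\phi$, we obtain
$$0\leq\Psi(\phi)\leq\phi+(Z-1)\tan\phi\leq\arcsin(Z\sin\phi).$$
Taking sines completes the proof.

\section{Sharpness in Theorem \ref{theo:SD}(ii)}\label{app:SD}

We identify a diagonal problem with the measure $\mu=\sum_j\mu_j\delta_{\lambda_j}$, whose mass is the squared error. A steepest-descent step replaces $\mu$ by $(1-\alpha\lambda)^2\mu$, where
\begin{equation}\label{SDmeasure}
1/\alpha=\textstyle\int\lambda^3\,d\mu\big/\int\lambda^2\,d\mu.
\end{equation}
If $\mu$ has $n+1$ nodes, let $X(\mu)$ be the squared CG error after $n$ iterations, as given by \eqref{norms}.

\subsection{Adding dominant nodes}

Let $\nu$ be a diagonal problem, let $s_1,\dots,s_l$ be further distinct nodes, and put $\chi(\lambda):=\prod_i(1-\lambda/s_i)$. If the positive numbers $\eta$ and $\eta_i$ vary so that $\eta/\eta_i\to0$ for every $i$, then
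\begin{equation}\label{dominant}
\eta^{-1}X\Big(\sum_i\eta_i\delta_{s_i}+\eta\,\chi^{-2}\nu\Big)\to X(\nu).
\end{equation}
Indeed, at a node $\lambda_j$ of $\nu$, the new nodes divide $\ell_j$ by $\chi(\lambda_j)$, so the new value of $\eta\,\omega_j$ equals the old value of $\omega_j$. At the nodes $s_i$, $\eta\,\omega$ tends to 0. As the first formula of \eqref{norms} is homogeneous of degree $-1$ in $(\omega_j)$, this proves \eqref{dominant}.

\subsection{A two-node problem}

Let $a:=\kappa^{-2}$ and $\nu:=a^{-3}\delta_a+\delta_1$. Both nodes have $\omega_j=\omega:=a^2/(1-a)^2$, so $X(\nu)=(1+a)/(4a\omega)$. The integral $\int(1-\lambda/t)^2d\nu$ is smallest at $t:=\int\lambda^2d\nu/\int\lambda\,d\nu\in(a,1)$. By \eqref{ell} and the Cauchy--Schwarz inequality, its minimum is $(\sum_j\ell_j^2/\mu_j)^{-1}=1/((1+a)\omega)$. Hence
\begin{equation}\label{twonode}
\frac{X(\nu)}{\int(1-\lambda/t)^2\,d\nu}=\frac{(1+a)^2}{4a}=\tfrac14\big(\kappa+\kappa^{-1}\big)^2.
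\end{equation}

\subsection{Three iterations}

We now make steepest descent take the step $1/t$ twice, whereas CG spends only one iteration on the node $t$. Fix $t'\in(a,1)$ with $t'\neq t$, and let
$$\mu:=\delta_t+\eps^2\delta_{t'}+\eps^5\chi^{-2}\nu,\qquad\chi(\lambda):=(1-\lambda/t)(1-\lambda/t').$$
All coefficients lie in $[1,1/a]$, so the weights at $a$ and 1 remain $O(\eps^5)$ during three steps. As $\eps\to0$, formula \eqref{SDmeasure} gives the following.
\begin{enumerate}[label=(\alph*)]
\item The difference $1/\alpha_0-t$ has exact order $\eps^2$. After the first step, the weights at $t$ and $t'$ have exact orders $\eps^4$ and $\eps^2$.
\item Hence $1/\alpha_1-t'=O(\eps^2)$. After the second step, the weight at $t$ still has exact order $\eps^4$, and the weight at $t'$ is $O(\eps^6)$.
\item Hence $1/\alpha_2-t=O(\eps)$. After the third step, both weights are $O(\eps^6)$.
\end{enumerate}
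The polynomial $q$ of these three steps tends to $(1-\lambda/t)\chi$. Therefore $\eps^{-5}\|y\|^2\to\int(1-\lambda/t)^2d\nu$. By \eqref{dominant}, $\eps^{-5}\|x\|^2\to X(\nu)$. By \eqref{twonode}, $\|x\|/\|y\|$ tends to $\frac12(\kappa+\kappa^{-1})$.

\subsection{More iterations}

Let $\nu'$ be any diagonal problem with $n+1$ nodes in $[a,1]$, including $a$ and 1. Choose a new node $s\in(a,1)$, and let $\mu:=\delta_s+\eps(1-\lambda/s)^{-2}\nu'$. Then $1/\alpha_0=s+O(\eps)$. After one step, the weights divided by $\eps$ converge to those of $\nu'$, with weight 0 at $s$.

Steepest descent on $\nu'$ does not terminate within $n$ steps, since a nonzero element of $\calP_n$ cannot vanish at $n+1$ nodes. The next $n$ steps thus depend continuously on the weights, and they commute with scaling. Together with \eqref{dominant}, this shows that the ratio $\|x\|/\|y\|$ for $\mu$ at iteration $n+1$ tends to the ratio for $\nu'$ at iteration $n$.

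By induction, $\frac12(\kappa+\kappa^{-1})$ is approached for every $n\geq3$ by diagonal problems with $n+1$ nodes. Their extreme nodes are $\kappa^{-2}$ and 1, so they satisfy $\|Q\|/\gamma(Q)=\kappa$.

\end{document}
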